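# Efficient estimation for semiparametric models by kernel interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel method for semiparametric estimation projects onto the span of $n$ kernel functions. Without a penalty this projection is the identity. What survives in the limit is the estimator that fits the data exactly with a nuisance function of minimum norm. We determine when this estimator is efficient in the homoscedastic partially linear model with a scalar coefficient and a covariate distribution of dimension $d$.

Among radial kernels that are positive definite in every dimension, it is efficient for all nuisance functions in the reproducing kernel Hilbert space if and only if the kernel is slowly varying at the origin. One fixed continuous kernel gives efficiency, with no tuning parameter, whenever the Hölder exponents of the two nuisance functions sum to more than $d/2$. The same kernel estimates the average treatment effect efficiently under overlap, if the outcome regressions have smoothness above $d/2$.

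In a Gaussian submodel, no Hölder continuous kernel is efficient and no infinitely differentiable kernel is root-$n$ consistent. For Matérn kernels of order $\nu$, a design density bounded above and below on a cube, and nuisance smoothness above $d/4$, there is a phase transition at $d=4\min(\nu,1)$. Above it, under moment conditions, the estimator is root-$n$ normal but inefficient. Below it, with Gaussian errors, the rate is slower.

## 1 Introduction

Efficient estimation of a parameter $\theta$ in the presence of an unknown function $\eta$ requires the operator $I-\Pi$, where $\Pi$ is the projection onto the nuisance tangent space. Imaizumi [16] proposed to compute $\Pi$ in a reproducing kernel Hilbert space (RKHS). His estimate is $G(G^TG)^{-1}G^T$, where $G$ is a weighted $n\times n$ Gram matrix. For a strictly positive definite kernel and nonzero weights, $G$ is invertible. The estimated projection is then the identity, and the estimating equation (16) of [16] holds for every $\theta$.

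The degeneracy can be removed without adding a tuning parameter. Let $K$ be the Gram matrix. A ridge penalty $\lambda$ gives the residual operator $\lambda(K+\lambda I)^{-1}$. An estimating equation is unchanged by division by $\lambda$, and the limit $\lambda\to0$ leaves $K^{-1}$. In the partially linear model $Y=A\theta+\eta(X)+\epsilon$, the resulting estimator is

$$\hat\theta=\frac{A^TK^{-1}Y}{A^TK^{-1}A}.\tag{1}$$

It is the coefficient of the exact fit whose nuisance part has the smallest RKHS norm. It is also generalized least squares under a Gaussian process covariance with no nugget. The question raised by [16] is whether such an unregularized construction can be efficient.

We answer this question. The assumptions on the design and the errors are given in Section 2.

- For radial kernels, efficiency holds exactly when the kernel is slowly varying at the origin (Theorems 1 and 2). A kernel with a logarithmic modulus of continuity is efficient as soon as $E[A\mid X]$ and $\eta$ have Hölder exponents with $\alpha+\beta>d/2$. It need not know $\alpha$, $\beta$ or the intrinsic dimension $d$.
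- With the same kernel, imputation by interpolation is efficient for the average treatment effect. The outcome regressions need smoothness above $d/2$, and the propensity score needs overlap but no smoothness (Theorem 3).
- The usual kernels fall short. In a Gaussian submodel, the Gaussian kernel suggested in [16] is not root-$n$ consistent in any dimension (Theorem 2). Kernels of finite smoothness have a phase diagram (Theorem 4). For example, on a cube the Laplace kernel is root-$n$ consistent exactly when $d\ge3$.

Earlier efficient estimators in these models smooth the data. Robinson [21] uses a bandwidth. Donald and Newey [10] reach the condition $\alpha+\beta>d/2$ with a series of chosen length; see also [19]. Cattaneo, Jansson and Newey [7] let the length grow in proportion to $n$ and find an inflated variance, and our Proposition 1 adapts their analysis of bilinear forms. Hirshberg, Maleki and Zubizarreta [15] prove efficiency of kernel balancing weights with a ridge penalty. Gilbert, Ogburn and Datta [12] prove consistency of generalized least squares with a nugget. Matching on a fixed number of neighbours is generally inefficient [1].

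Interpolation has mostly been studied for prediction. It is inconsistent for Sobolev kernels in fixed dimension [20, 6, 13], and we borrow the bump functions used in those proofs. Consistency can be restored by kernels that change with $n$ [13] or by singular smoothing weights [9]. The idea that a heavy spectral tail acts as a ridge is due to [2, 17]. Its consequences for the prediction risk of kernels are developed in [18, 3]. These results do not give root-$n$ inference, and the two questions have different answers: the Laplace interpolant is inconsistent, while its coefficient is root-$n$ normal for $d\ge3$. To our knowledge, neither efficiency of (1) nor the phase transition was known.

Section 2 describes the models. Section 3 gives the method and the main theorems. Section 4 treats the standard kernels, and Section 5 concludes. Proofs are in the appendix.

## 2 Semiparametric model and efficient estimation

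### 2.1 Semiparametric model

We observe i.i.d. copies $(Y_i,A_i,X_i)$, $i\le n$, of $(Y,A,X)\in\mathbb R\times\mathbb R\times\mathbb R^D$. Let $P$ be the law of $X$ and $\mathcal X$ its support. The following assumption is in force throughout.

**Assumption 1.** *There are constants $d>0$ and $C$ with the following properties.*

**i. Covering.** *For $0<r\le1$, $\mathcal X$ is covered by at most $Cr^{-d}$ balls of radius $r$.*

**ii. Mass.** *Every ball of radius $r$ has $P$-measure at most $Cr^d$.*

It holds for a bounded density on a bounded subset of $\mathbb R^d$, or on a compact $d$-dimensional submanifold of $\mathbb R^D$. Put $h=n^{-1/d}$.

We write $C^\alpha$ for the Hölder space and $H^s$ for the Sobolev space. A function $f$ of $X$ is identified with the vector $(f(X_i))_{i\le n}$ in matrix expressions. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. We write $a_n\asymp_P b_n$ if $a_n/b_n$ and $b_n/a_n$ are both $O_P(1)$. Constants $c,C$ may change from line to line.

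#### 2.1.1 Examples

**Partially linear model.** Let
$$Y=A\theta+\eta(X)+\epsilon,\qquad A=g(X)+V,\qquad g,\eta\in L^2(P).$$
We always assume $E[\epsilon\mid A,X]=0$, $E[V\mid X]=0$ and $EV^2>0$, and that $E[\epsilon^2\mid A,X]$ and $E[V^2\mid X]$ are bounded.

The errors are called *Gaussian* if $V$, $\epsilon$ and $X$ are independent and $V,\epsilon$ are nondegenerate normal. The *reference model* has $g=\eta=0$ and standard Gaussian errors.

**Average treatment effect.** Let $A\in\{0,1\}$, $\pi(x)=P(A=1\mid X=x)$ and $\eta_a(x)=E[Y\mid A=a,X=x]$. The parameter is $\psi=E[\eta_1(X)-\eta_0(X)]$. We assume that $\pi$ is bounded away from $0$ and $1$, and that $\operatorname{Var}(Y\mid A,X)$ is bounded.

### 2.2 Efficient influence functions

An estimator is efficient if it is asymptotically linear with the efficient influence function. In the partially linear model with $E[\epsilon^2\mid A,X]=\sigma^2$, this function is $V\epsilon/EV^2$, and the variance bound is $\sigma^2/EV^2$ [8]. For the treatment effect it is [14]
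$$\eta_1(X)-\eta_0(X)-\psi+\frac{A\{Y-\eta_1(X)\}}{\pi(X)}-\frac{(1-A)\{Y-\eta_0(X)\}}{1-\pi(X)}.\tag{2}$$

## 3 Estimation by interpolation

### 3.1 Kernel representation

Let $k$ be a fixed continuous, strictly positive definite kernel, with RKHS $\mathcal H$ on $\mathcal X$. Write $k_x=k(\cdot,x)$, $K=(k(X_i,X_j))_{i,j}$ and $W=K^{-1}$. For every $y\in\mathbb R^n$,
$$y^TWy=\min\{\|f\|_{\mathcal H}^2: f(X_i)=y_i\text{ for all }i\}.\tag{3}$$
Hence (1) minimizes $\|\eta\|_{\mathcal H}$ subject to $Y_i=A_i\theta+\eta(X_i)$ for all $i$.

We call $k$ *radial* if
$$k(x,x')=\int e^{-|x-x'|^2/\ell^2}\,\mu(d\ell)$$
for a probability measure $\mu$ on $(0,\infty]$ that is not concentrated at $\infty$. Up to a constant factor, these are all the continuous nonconstant functions of distance that are positive definite in every dimension [23]. Put
$$\omega(r)=\int(1-e^{-r^2/\ell^2})\,\mu(d\ell),\qquad F(r)=\mu((0,r]).$$
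Thus $k=1-\omega(|x-x'|)$. A radial kernel is

- *slowly varying* if $\omega(2r)/\omega(r)\to1$ as $r\to0$;
- *logarithmic* if $\omega(r)\sim c\,(\log 1/r)^{-b}$ as $r\to0$, for some $b,c>0$.

An example of a logarithmic kernel is
$$k(x,x')=1-\frac1{1+\log(1+|x-x'|^{-2})}.\tag{4}$$
Indeed, $1+\log(1+1/t)=1+\int_0^1(t+u)^{-1}du$ is a Stieltjes function. Its reciprocal is therefore a Bernstein function [22, Theorem 7.3], so (4) is completely monotone in $|x-x'|^2$.

### 3.2 Operator estimation

Let $t_1\le\dots\le t_n$ be the eigenvalues of $K$. Let $r_i$ be the distance from $X_i$ to its nearest neighbour in the sample, with ordered values $r_{(1)}\le\dots\le r_{(n)}$.

**Lemma 1.**

*(i) Suppose $\frac12\|k_x-k_y\|^2_{\mathcal H}\le\omega(|x-y|)$ for a nondecreasing function $\omega$. For $0<R\le1/h$ there is a subspace $S\subset\mathbb R^n$ with $\dim S\ge(1-CR^{-d})n$ on which the compression $K_S$ satisfies $\operatorname{tr}K_S\le\omega(2Rh)\dim S$.*

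*(ii) If $k$ is radial, then for each $\delta\in(0,1)$ there is $C_\delta$ such that $t_i\ge(1-\delta)F(r_{(i)}/C_\delta)$ for all $i$.*

For a slowly varying kernel these two bounds meet. Put $\lambda_n=\omega(h)$ and $M=\lambda_nW$.

**Lemma 2.** *If $k$ is slowly varying, then $E\|M-I\|_F^2=o(n)$ and $\|M\|=O_P(n^\delta)$ for every $\delta>0$. If $k$ is logarithmic, then also $\|M\|=O_P(1)$ and $f^TMf=o_P(n)$ for every $f\in L^2(P)$.*

For a logarithmic kernel, $M$ thus preserves centred noise and removes functions of $X$. In this sense the rescaled inverse Gram matrix estimates $I-\Pi$. The factor $\lambda_n$ cancels in (1), so it is never computed.

The next lemma handles nuisance functions outside $\mathcal H$.

**Lemma 3.** *Suppose restriction to $\mathcal X$ maps $H^s(\mathbb R^D)$ continuously into $\mathcal H$. Let $f\in C^\alpha$ with $\alpha>0$, and put $\varrho=s-(D-d)/2-\alpha$. If $\varrho<0$, then $f\in\mathcal H$. If $\varrho>0$, there is $f_h\in\mathcal H$ with*
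$$\|f_h\|_{\mathcal H}\le Ch^{-\varrho},\qquad \sup_{\mathcal X}|f-f_h|\le Ch^\alpha .$$
*A logarithmic kernel satisfies the hypothesis for every $s>D/2$.*

### 3.3 Theory of the method

**Theorem 1.** *In the partially linear model, suppose that one of the following holds.*

*(a) $k$ is slowly varying and $g,\eta\in\mathcal H$.*

*(b) $k$ is logarithmic, $g\in C^\alpha$ and $\eta\in C^\beta$, where $\alpha,\beta>0$ and $\alpha+\beta>d/2$.*

*(c) $k$ is logarithmic and one of $g,\eta$ belongs to $\mathcal H$.*

*Then*
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\frac{V_i\epsilon_i}{EV^2}+o_P(1).$$
*In particular, $\hat\theta$ is efficient when $E[\epsilon^2\mid A,X]$ is constant.*

The converse already holds in the simplest case.

**Theorem 2.** *Consider the reference model.*

*(i) If $k$ is radial and $\sqrt n(\hat\theta-\theta)\to N(0,1)$ in law, then $k$ is slowly varying.*

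*(ii) If $k$ is any Hölder continuous kernel, then $\sqrt n(\hat\theta-\theta)$ does not converge in law to $N(0,1)$.*

*(iii) If $k$ is infinitely differentiable on $\mathbb R^D\times\mathbb R^D$, then $\sqrt n(\hat\theta-\theta)$ is not bounded in probability.*

Theorems 1(a) and 2(i) together characterize the efficient radial kernels. The reason for Theorem 2 is eigenvalue interlacing. Efficiency forces almost all eigenvalues of $K$ to be nearly equal. Their common value then cannot change when the sample size is doubled.

For the treatment effect, let $\hat\eta_a$ be the minimum norm interpolant of the outcomes in the group $A=a$. Put $\hat\psi=n^{-1}\sum_i\{\hat\eta_1(X_i)-\hat\eta_0(X_i)\}$.

**Theorem 3.** *Let $k$ be logarithmic and $\eta_0,\eta_1\in\mathcal H$. The latter holds if both are in $C^\beta$ with $\beta>d/2$. Then $\hat\psi$ is asymptotically linear with the efficient influence function (2).*

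This estimator uses no propensity estimate, bias correction or sample splitting.

## 4 Standard kernels

For a general kernel, the accuracy of (1) is governed by the *effective sample size*
$$N_n=\frac{(\operatorname{tr}W)^2}{\|W\|_F^2}\in[1,n],$$
which is computed from the covariates alone. Put
$$\hat v=\frac{A^TWA}{\operatorname{tr}W},\qquad \hat\sigma^2=\frac{(Y-A\hat\theta)^TW(Y-A\hat\theta)}{\operatorname{tr}W}.$$
Call the errors *regular* if $E[V^2\mid X]=v>0$, $E[\epsilon^2\mid A,X]=\sigma^2>0$, and the corresponding conditional fourth moments are bounded.

**Proposition 1.** *Suppose $g^TWg+\eta^TW\eta=o_P(\|W\|_F)$.*

*(i) With Gaussian errors, $|\hat\theta-\theta|\asymp_PN_n^{-1/2}$.*

*(ii) With regular errors and $\|W\|=o_P(\|W\|_F)$, we have $\sqrt{N_n}(\hat\theta-\theta)\to N(0,\sigma^2/v)$ in law, and $(\hat\sigma^2,\hat v)\to(\sigma^2,v)$ in probability.*

**Assumption 2.** *The following three conditions hold.*

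**i. Design.** *$\mathcal X=[0,1]^d$, and $P$ has a density bounded above and away from zero.*

**ii. Kernel.** *$\mathcal H=H^{\nu+d/2}([0,1]^d)$ with equivalent norms, for some $\nu>0$.*

**iii. Smoothness.** *$g,\eta\in C^\alpha$ for some $\alpha>d/4$.*

Condition ii holds for the Matérn kernel of order $\nu$ [25]. The Laplace kernel is the case $\nu=1/2$. Define
$$\kappa=\frac{d}{2\min(\nu,1)}.$$

**Theorem 4.** *Let Assumption 2 hold.*

*(i) If $\kappa>2$ and the errors are regular, then the conclusions of Proposition 1(ii) hold and $n/N_n-1\asymp_P1$. Thus $\hat\theta$ is root-$n$ consistent, asymptotically normal after scaling by $\sqrt{N_n}$, and inefficient.*

*(ii) For every $\kappa$, with Gaussian errors, $|\hat\theta-\theta|\asymp_PN_n^{-1/2}$. Moreover,*
$$\frac{\log N_n}{\log n}\to\min\{1,\,(2-2/\kappa)_+\}\quad\text{in probability.}$$

*(iii) If $\nu<1$, then*
$$N_n\asymp_P\begin{cases}n,&\kappa>2,\\ n/\log n,&\kappa=2,\\ n^{2-2/\kappa},&1<\kappa<2,\\ (\log n)^2,&\kappa=1,\\ 1,&\kappa<1.\end{cases}$$

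In case (i), the relative efficiency is $N_n/n$, and $\hat\sigma/\sqrt{\hat vN_n}$ is a valid standard error. The usual generalized least squares standard error has $n$ in place of $N_n$, so its intervals undercover.

| Kernel | Dimension | Order of the error |
|---|---|---|
| Logarithmic | any | $n^{-1/2}$, efficient |
| Laplace | $d\ge3$ | $n^{-1/2}$, inefficient |
| Laplace | $d=2$ | $(\log n/n)^{1/2}$ |
| Laplace | $d=1$ | $1/\log n$ |
| Matérn, $1/2<\nu<1$ | $d=1$ | inconsistent |
| Matérn, $\nu\ge1$ | $d\ge5$ | $n^{-1/2}$, inefficient |
| Matérn, $\nu\ge1$ | $d=4$ | $n^{-1/2+o(1)}$ |
| Matérn, $\nu\ge1$ | $d=3$ | $n^{-1/3+o(1)}$ |
| Matérn, $\nu\ge1$ | $d\le2$ | $n^{o(1)}$ |
| Gaussian | any | not $O_P(n^{-1/2})$ |

Table 1: The error of (1) under Assumptions 2-i and 2-iii with Gaussian errors. The last row refers to the reference model.

## 5 Conclusion

An unpenalized kernel construction can attain the semiparametric bound in the two models studied here. In the partially linear model, a radial kernel does so on its own RKHS exactly when it is slowly varying.

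The results have limits. Under heteroscedasticity, Theorem 1 gives the influence function of Robinson's estimator, which need not be efficient. The convergence $N_n/n\to1$ may be slow, and we have not studied finite samples. Nonlinear losses, such as the copula likelihood in [16], are not covered. For the Gaussian kernel we rule out the root-$n$ rate but do not find the true rate.

## A Proof of Lemma 1

(i) By Assumption 1-i, $\mathcal X$ can be partitioned into at most $CR^{-d}n$ cells of diameter at most $2Rh$. Let $S$ consist of the vectors that sum to zero over each cell. A cell containing $m\ge1$ points contributes $m-1$ to $\dim S$. Its contribution to $\operatorname{tr}K_S$ is
$$\sum_iK_{ii}-\frac1m\sum_{i,j}K_{ij}=\frac1m\sum_{i<j}\|k_{X_i}-k_{X_j}\|_{\mathcal H}^2\le(m-1)\,\omega(2Rh).$$

(ii) An $r$-separated subset of $\mathbb R^D$ has at most $(2u+1)^D$ points within distance $ur$ of any one of its points. So if $\ell\le r/C_\delta$, the off-diagonal entries in each row of its Gaussian Gram matrix at scale $\ell$ sum to at most $\delta$. That matrix is therefore at least $(1-\delta)I$. Integrating over $\ell$ gives, on any $r$-separated set,
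$$\Big(\int_{(0,r/C_\delta]}e^{-|X_i-X_j|^2/\ell^2}\mu(d\ell)\Big)_{i,j}\succeq(1-\delta)F(r/C_\delta)\,I.\tag{5}$$
The other scales add a positive semidefinite matrix.

Now delete the $i-1$ points with the smallest nearest neighbour distances. The remaining points are $r_{(i)}$-separated. By Cauchy interlacing, $t_i$ is at least the smallest eigenvalue of their Gram matrix. ∎

We also record three consequences of Assumption 1:
$$P(r_i\le uh)\le Cu^d,\qquad P(r_i>uh)\le Cu^{-d},\qquad P(r_{(1)}<h^3)\le C/n.\tag{6}$$
The first and third are union bounds. For the second, partition $\mathcal X$ into cells of diameter at most $uh$ and use $p(1-p)^{n-1}\le1/n$ in each cell.

## B Proof of Lemma 3

Take a Littlewood–Paley decomposition $f=\sum_{j\ge0}f_j$. The derivatives of $f_j$ of order $m$ are bounded by $C_m2^{j(m-\alpha)}$.

Let $\chi_j$ be a mollified indicator of the $2^{-j}$-neighbourhood of $\mathcal X$, equal to $1$ on $\mathcal X$, whose derivatives of order $m$ are $O(2^{jm})$. By Assumption 1-i, its support has volume $O(2^{-j(D-d)})$. Hence
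$$\|f_j\chi_j\|_{H^m}\le C2^{j(m-\alpha-(D-d)/2)}$$
for integers $m\ge0$. Interpolation gives $\|f_j\chi_j\|_{H^s}\le C2^{j\varrho}$. If $\varrho<0$, the series $\sum_jf_j\chi_j$ converges in $H^s$ and equals $f$ on $\mathcal X$. If $\varrho>0$, take $f_h=\sum_{2^j\le1/h}f_j\chi_j$.

For a slowly varying kernel, Karamata's Tauberian theorem [5, Corollary 8.1.7], applied to the law of $\ell^{-2}$, gives
$$F(r)\sim\omega(r)\qquad(r\to0).\tag{7}$$
For a logarithmic kernel it follows that $\mu((r^{1+\delta},r])\ge c_\delta(\log1/r)^{-b}$ for each $\delta>0$ and all small $r$.

The part of $k$ with $\ell<\infty$ has spectral density proportional to $\int\ell^De^{-\ell^2|\xi|^2/4}\mu(d\ell)$. This is positive and decreasing in $|\xi|$. Taking $r=1/|\xi|$ shows that it is at least $c(1+|\xi|^2)^{-s}$ for any $s>D/2$. Thus $k$ dominates a multiple of the reproducing kernel of $H^s(\mathbb R^D)$, which gives the continuous inclusion. ∎

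## C Proof of Lemma 2

We use Potter's bound [5, Theorem 1.5.6]. If $\Lambda$ is slowly varying at zero and $\delta>0$, then $\Lambda(r)/\Lambda(r')\le2\max(r/r',r'/r)^\delta$ for all small $r,r'$.

Let $(e_l)$ be an orthonormal basis of the space $S$ in Lemma 1(i). Since $e_l^TWe_l\ge1/(e_l^TKe_l)$, Jensen's inequality gives $\operatorname{tr}W\ge\dim S/\omega(2Rh)$. Letting $n\to\infty$ and then $R\to\infty$ gives the deterministic bound $\operatorname{tr}M\ge(1-o(1))n$.

By Lemma 1(ii),
$$\|M\|_F^2\le(1-\delta)^{-2}\sum_i\{\lambda_n/F(r_i/C_\delta)\}^2 .$$
Put $u_i=\min(r_i/h,1)$. By (7), the ratio in braces is at most $1+o(1)$, uniformly when $u_i$ is bounded away from zero. By Potter's bound it is always at most $Cu_i^{-d/8}$. By (6), $Eu_i^{-d/2}\le C$, so the squared ratios are uniformly integrable. Since $\delta$ is arbitrary, $E\|M\|_F^2\le(1+o(1))n$. Therefore
$$E\|M-I\|_F^2=E\|M\|_F^2-2E\operatorname{tr}M+n=o(n).$$

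On the event $r_{(1)}\ge h^3$ we have $\|M\|\le2\lambda_n/F(h^3/C_{1/2})$. This is $O(n^\delta)$ for a slowly varying kernel and $O(1)$ for a logarithmic one.

Finally, let $k$ be logarithmic. By Lemma 3, $\mathcal H$ is dense in $L^2(P)$. For $f\in L^2(P)$ and $f'\in\mathcal H$, (3) gives
$$f^TMf\le2\lambda_n\|f'\|_{\mathcal H}^2+2\|M\|\sum_i(f-f')^2(X_i).\tag{8}$$
Choosing $f'$ close to $f$ in $L^2(P)$ shows that $f^TMf=o_P(n)$. ∎

## D Proof of Theorem 1

We first show that
$$\|Mg\|^2+\|M\eta\|^2=o_P(n),\qquad g^TM\eta=o_P(\sqrt n).\tag{9}$$
Note that $\|Mf\|^2\le\|M\|\,f^TMf$ and $(g^TM\eta)^2\le(g^TMg)(\eta^TM\eta)$. For $f\in\mathcal H$, (3) gives $f^TMf\le\lambda_n\|f\|_{\mathcal H}^2\to0$. With Lemma 2, these facts prove (9) in cases (a) and (c).

In case (b), Lemma 2 gives the first part of (9). If $\max(\alpha,\beta)>d/2$, Lemma 3 reduces the case to (c). Otherwise apply (8) with $f'=f_h$ from Lemma 3, taking $s$ close to $D/2$. For every $\delta>0$ this gives
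$$g^TMg=O_P(n^{1-2\alpha/d+\delta}),\qquad \eta^TM\eta=O_P(n^{1-2\beta/d+\delta}).$$
Since $\alpha+\beta>d/2$, the second part of (9) follows.

Next, $E[\|(M-I)V\|^2\mid X_1,\dots,X_n]\le C\|M-I\|_F^2$. By Lemma 2 and (9), $MA=V+\rho$ with $\|\rho\|^2=o_P(n)$. Hence
$$A^TMA=nEV^2+o_P(n).$$
The vector $\rho$ is a function of the $A_i$ and $X_i$. Conditioning on these gives $A^TM\epsilon=V^T\epsilon+o_P(\sqrt n)$.

Finally, $A^TM\eta=g^TM\eta+V^TM\eta$. Given the covariates, the last term is centred with variance at most $C\|M\eta\|^2$. So $A^TM\eta=o_P(\sqrt n)$ by (9). Substituting in $\hat\theta-\theta=A^TM(\eta+\epsilon)/A^TMA$ proves the theorem. ∎

## E Proof of Proposition 1

We have $\|Wg\|^2\le\|W\|_F\,g^TWg=o_P(\|W\|_F^2)$, and likewise for $\eta$. Also $\|W\|_F\le\operatorname{tr}W$ and $V^TWV=O_P(\operatorname{tr}W)$. Conditional variances and the Cauchy–Schwarz inequality therefore give
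$$\hat\theta-\theta=\frac{V^TW\epsilon+o_P(\|W\|_F)}{V^TWV+o_P(\operatorname{tr}W)}.\tag{10}$$

(i) Let $Z_j$ be independent standard normal variables, and let $w_j\ge0$ sum to one. Then $\sum w_jZ_j^2$ has mean one, and $E\exp(-t\sum w_jZ_j^2)\le(1+2t)^{-1/2}$ for $t>0$. So the sum is bounded away from $0$ and $\infty$ in probability, uniformly in the weights.

Diagonalizing $W$ gives $V^TWV\asymp_P\operatorname{tr}W$ and $\|WV\|\asymp_P\|W\|_F$. Given $V$ and the covariates, $V^TW\epsilon$ is centred normal with variance $\sigma^2\|WV\|^2$. The claim follows from (10).

(ii) Here $N_n\ge\|W\|_F^2/\|W\|^2\to\infty$. Given the covariates, a quadratic form $V^TBV$ with $B$ symmetric has mean $v\operatorname{tr}B$ and variance at most $C\|B\|_F^2$. Taking $B=W$ and $B=W^2$ gives
$$V^TWV=(v+o_P(1))\operatorname{tr}W,\qquad \|WV\|^2=(v+o_P(1))\|W\|_F^2 .$$
The conditional mean of $\sum_i(WV)_i^4$ is at most $C\sum_i(W^2)_{ii}^2\le C\|W\|^2\|W\|_F^2$. Lyapunov's theorem, applied given $V$ and the covariates, shows that $V^TW\epsilon/(\sigma\|WV\|)\to N(0,1)$. By (10), this proves the limit law. The denominator of (10) is $A^TWA$, so $\hat v\to v$.

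In the same way, $\epsilon^TW\epsilon=(\sigma^2+o_P(1))\operatorname{tr}W$. The vector $y=\eta-(\hat\theta-\theta)A$ satisfies $y^TWy=o_P(\operatorname{tr}W)$. Since $Y-A\hat\theta=\epsilon+y$, we get $\hat\sigma^2\to\sigma^2$. ∎

## F Proof of Theorem 2

Write $K_n$ for the Gram matrix of $X_1,\dots,X_n$. For $0<q\le1/2$, let $\tau_n(q)>0$ be a $q$-quantile of its expected empirical spectral distribution.

By interlacing, replacing one point changes the number of eigenvalues below a given level by at most one. By the Efron–Stein inequality, that number has variance at most $n$. Hence
$$P\big(t_{\lceil qn/2\rceil}\le\tau_n(q)\le t_{\lceil3qn/2\rceil}\big)\to1.\tag{11}$$

**Parts (i) and (ii).** Suppose $\sqrt n(\hat\theta-\theta)\to N(0,1)$.

*Step 1: the spectrum concentrates.* Given $V$ and the covariates, $\hat\theta-\theta$ is centred normal with variance
$$s_n^2=\frac{\|WV\|^2}{(V^TWV)^2}\ge\frac1{\|V\|^2}.$$
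Thus $ns_n^2\ge1-o_P(1)$. Convergence of the characteristic function gives $Ee^{-ns_n^2/2}\to e^{-1/2}$. Together these force $ns_n^2\to1$ in probability.

Put $c_n=V^TWV/\|WV\|^2$. Then $\|V-c_nWV\|^2=\|V\|^2-s_n^{-2}=o_P(n)$. In an eigenbasis of $K_n$ this reads
$$\sum_j(1-c_n/t_j)^2Z_j^2=o_P(n),$$
with $Z_j$ independent standard normal. For any $\delta,\delta'>0$, it follows that
$$\#\{j:|1-c_n/t_j|>\delta\}\le\#\{j:Z_j^2\le\delta'\}+o_P(n).$$
Letting $\delta'\to0$ shows that the left side is $o_P(n)$. Put $\tau_n=\tau_n(1/2)$. By (11), for every $\delta>0$,
$$\#\{j:|t_j/\tau_n-1|>\delta\}=o_P(n).\tag{12}$$

*Step 2: the common value is slowly varying.* Let $n\le n'\le Ln$ with $L$ fixed. The matrix $K_n$ is a principal submatrix of $K_{n'}$. It therefore has no more eigenvalues outside any given interval than $K_{n'}$ has. Applying (12) at $n$ and at $n'$ gives $\tau_{n'}/\tau_n\to1$. So $\Lambda(r)=\tau_{\lceil r^{-d}\rceil}$ is slowly varying at zero.

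*Step 3: comparison with the kernel.* Choose $R$ in Lemma 1(i) so that $\dim S\ge n/2$. By interlacing and (12), all but $o_P(n)$ eigenvalues of $K_S$ exceed $(1-\delta)\tau_n$. Their mean is at most $\omega(2Rh)$. Since $\Lambda$ is slowly varying,
$$\liminf_{r\to0}\omega(r)/\Lambda(r)\ge1.\tag{13}$$
For a Hölder continuous kernel we may take $\omega(r)=Cr^a$ with $a>0$. This contradicts Potter's bound for $\Lambda$, and proves (ii).

Now let $k$ be radial. By (6) and Markov's inequality, there is $u_0>0$ such that $r_{(\lceil n/2\rceil)}>u_0h$ with probability at least $1/2$. On this event, Lemma 1(ii) gives $t_{\lceil n/2\rceil}\ge(1-\delta)F(u_0h/C_\delta)$. By (12), $t_{\lceil n/2\rceil}/\tau_n\to1$ in probability. Since $\Lambda$ is slowly varying and $\delta$ is arbitrary,
$$\limsup_{r\to0}F(ur)/\Lambda(r)\le1\qquad\text{for every }u>0.$$

Potter's bound and $F\le1$ also give $F(ur)/\Lambda(r)\le C\max(1,u)^{1/2}$ for all $u>0$ and small $r$. If $T$ is standard exponential, then $\omega(r)=EF(r/\sqrt T)$ and $ET^{-1/4}<\infty$. The reverse Fatou lemma yields $\limsup\omega/\Lambda\le1$. With (13), $\omega\sim\Lambda$. This proves (i).

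**Part (iii).** Suppose $\sqrt n(\hat\theta-\theta)=O_P(1)$. By Proposition 1(i), there is $c\in(0,1]$ with $P(N_n\ge cn)\ge1/2$ for all large $n$.

Put $\bar w=\operatorname{tr}W/n$ and $q=c/16$. The eigenvalues of $W$ that are at least $\bar w/2$ carry at least half of its trace. By the Cauchy–Schwarz inequality there are at least $N_n/4$ of them. So on the event $N_n\ge cn$,
$$t_{\lceil cn/4\rceil}\le2/\bar w\le(4/q)\,t_{\lceil qn/2\rceil},$$
where the second inequality is Markov's.

Let $n'=\lceil(1-c/8)n\rceil$. For large $n$ we have $\lceil3qn'/2\rceil+n-n'\le\lceil cn/4\rceil$. By interlacing and (11), with positive probability,
$$\tau_{n'}(q)\le t_{\lceil3qn'/2\rceil}(K_{n'})\le t_{\lceil cn/4\rceil}(K_n)\le(4/q)\,\tau_n(q).$$
The outer terms are deterministic. Iterating gives $\tau_n(q)\ge n^{-C}$ for some $C$ and all large $n$. By (11), $t_{\lceil n/2\rceil}\ge n^{-C}$ with probability tending to one.

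On the other hand, fix $m$ and divide a cube containing $\mathcal X$ into about $c_mn$ equal subcubes. On each subcube, replace $k(\cdot,y)$ by its Taylor polynomial of degree $m-1$. For small $c_m$, this approximates $K_n$ by a matrix of rank at most $n/2$, with entrywise error $O(n^{-m/D})$. Hence $t_{\lceil n/2\rceil}=O(n^{1-m/D})$ for every $m$, a contradiction. ∎

## G Proof of Theorem 3

We first solve a two-sample problem. Let $X_1,\dots,X_n$ be i.i.d. from $P$. Independently, let $X_1',\dots,X_N'$ be i.i.d. from $Q$, with empirical measure $Q_N$. Suppose $N\asymp n$ and $a=dQ/dP$ is bounded. Write $a_i=a(X_i)$.

For a signed measure $\Delta$, put $|\Delta|_k^2=\iint k\,d\Delta\,d\Delta$. This is the squared $\mathcal H$-norm of $\int k_x\,\Delta(dx)$. Let $w\in\mathbb R^n$ minimize $|\Delta|_k$ for $\Delta=Q_N-\sum_iw_i\delta_{X_i}$. The $Q_N$-mean of the minimum norm interpolant of a vector $y$ is then $w^Ty$. We claim that
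$$|\Delta|_k^2=O_P(\lambda_n/n),\qquad \sum_i(w_i-a_i/n)^2=o_P(1/n).\tag{14}$$
Put $\Gamma=n^{-1}\int a^2dP+N^{-1}$.

*Step 1: an upper bound on $|\Delta|_k$.* Let $\mathcal H_m$ be the span of $k_{X_1},\dots,k_{X_m}$, and let $p_m(x)$ be the squared distance from $k_x$ to $\mathcal H_m$. In a sample of size $m+1$, $p_m(X_{m+1})=1/W_{m+1,m+1}$. Lemma 2 and exchangeability give $p_m(X_{m+1})/\lambda_m\to1$ in probability.

Also $p_m(X_{m+1})\le2\omega(r_{m+1})$. By (6) and Potter's bound, $p_m(X_{m+1})/\lambda_m$ has a bounded second moment. Hence
$$E\int p_m\,dQ\sim\lambda_m,\qquad S_m:=E\int a^2p_m\,dP\sim\lambda_m\int a^2dP .$$

We now use a recursion of the kind that appears in the study of learning curves [24]. Let $\zeta_m$ be the component of $\int k_x\,Q(dx)$ orthogonal to $\mathcal H_m$. Put $B_m=E\|\zeta_m\|_{\mathcal H}^2=E\int a\zeta_m\,dP$. Adding $X_{m+1}$ reduces the squared norm by $\zeta_m(X_{m+1})^2/p_m(X_{m+1})$. By the Cauchy–Schwarz inequality,
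$$B_m-B_{m+1}=E\int\frac{\zeta_m^2}{p_m}\,dP\ge\frac{B_m^2}{S_m}.$$
Thus $1/B_{m+1}-1/B_m\ge1/S_m$, unless $B_{m+1}=0$, in which case the next bound is trivial. Summing over $\delta n\le m<n$ and letting $\delta\to0$ gives $B_n\le(1+o(1))\lambda_nn^{-1}\int a^2dP$.

The measure $Q_N-Q$ is an average of independent centred terms. Therefore
$$E|\Delta|_k^2\le B_n+N^{-1}E\int p_n\,dQ\le(1+o(1))\lambda_n\Gamma.\tag{15}$$
This proves the first part of (14).

*Step 2: a lower bound from the fine scales.* Let $k^\circ$ be the part of the mixture with $\ell\le h/\log n$, and let $K^\circ$ be its Gram matrix. Then $|\Delta|_k\ge|\Delta|_{k^\circ}$. The diagonal value of $k^\circ$ is $\lambda^\circ=F(h/\log n)\sim\lambda_n$.

By (5) and (6), $K^\circ\succeq c\lambda_nI$ with probability tending to one. By Assumption 1-ii,
$$\sup_x\int k^\circ(x,y)^j\,P(dy)=o(\lambda_n^j/n),\qquad j=1,2.\tag{16}$$

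Put $z_i=w_i-a_i/n$ and $\Delta_0=Q_N-n^{-1}\sum_ia_i\delta_{X_i}$, so that $\Delta=\Delta_0-\sum_iz_i\delta_{X_i}$. Separating the diagonal terms and bounding the others by (16) gives
$$|\Delta_0|^2_{k^\circ}=\lambda_n\Gamma+o_P(\lambda_n/n),\qquad \int k^\circ(x,X_i)\,\Delta_0(dx)=-\lambda^\circ a_i/n+e_i,$$
where $Ee_i^2=o(\lambda_n^2/n^2)$. Consequently, with probability tending to one,
$$|\Delta|_k^2\ge\lambda_n\Gamma+o_P(\lambda_n/n)+2\lambda^\circ a^Tz/n-2e^Tz+c\lambda_n\|z\|^2.\tag{17}$$
With (15), this first gives $\|z\|=O_P(n^{-1/2})$. Hence $e^Tz=o_P(\lambda_n/n)$.

For $f\in\mathcal H$ we have $f^Tz=\int f\,d\Delta_0-\int f\,d\Delta=o_P(1)$. Approximating $a$ in $L^2(P)$ by such $f$, and using $\|z\|=O_P(n^{-1/2})$, gives $a^Tz=o_P(1)$.

So (17) shows that the nonnegative variable $|\Delta|_k^2/(\lambda_n\Gamma)$ is at least $1+cn\|z\|^2-o_P(1)$. By (15), its mean is at most $1+o(1)$. It therefore tends to one in probability, and $n\|z\|^2=o_P(1)$. This proves (14).

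*Step 3: the treatment effect.* Condition on $A_1,\dots,A_n$, and let $n_1$ and $n_0$ be the group sizes. Apply (14) with the covariate laws of the treated and the untreated in the roles of $P$ and $Q$. Overlap ensures Assumption 1 for both laws, and
$$a=\frac{P(A=1)}{P(A=0)}\cdot\frac{1-\pi}{\pi}$$
is bounded. Put $\epsilon_i=Y_i-\eta_1(X_i)$ for the treated units. Then
$$\int(\hat\eta_1-\eta_1)\,dQ_N=w^T\epsilon-\int\eta_1\,d\Delta=\frac1{n_1}\sum_{A_i=1}a(X_i)\epsilon_i+o_P(n^{-1/2}),$$
by (14) and $\lambda_n\to0$. At the treated points, $\hat\eta_1-\eta_1=\epsilon_i$. Since $n_0/n_1\to P(A=0)/P(A=1)$, adding the two groups gives
$$\frac1n\sum_i(\hat\eta_1-\eta_1)(X_i)=\frac1n\sum_i\frac{A_i\{Y_i-\eta_1(X_i)\}}{\pi(X_i)}+o_P(n^{-1/2}).$$
The same argument applies to $\hat\eta_0$, and subtraction gives (2). The assertion about $C^\beta$ is Lemma 3. ∎

## H Proof of Theorem 4

Put $s=\nu+d/2$, $m=\lceil s\rceil$ and $\bar W=h^{2\nu}W$.

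*Step 1: an upper bound.* We construct identically distributed $U_i\ge1$ such that
$$\bar W\preceq C\operatorname{diag}(U_1,\dots,U_n),\qquad P(U_i>t)\le Ct^{-\kappa'}.\tag{18}$$
Here $\kappa'=\kappa$ if $\nu<1$, and $\kappa'$ is any number in $(0,\kappa)$ if $\nu\ge1$. By (3), it suffices to bound $\|\sum_iy_i\phi_i\|_{H^s}$ for functions with $\phi_i(X_j)=1\{i=j\}$. Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$.

If $\nu<1$, put $\rho_i=\min(r_i,h)/2$ and $\phi_i(x)=\chi((x-X_i)/\rho_i)$. The supports are disjoint, so
$$\Big\|\sum_iy_i\phi_i\Big\|_{H^j}^2\le C\sum_iy_i^2\rho_i^{d-2j}$$
for $j=0$ and $j=m$. Complex interpolation of weighted $\ell^2$ spaces and of Sobolev spaces [4] gives the same bound for $j=s$. So (18) holds with $U_i=(h/\rho_i)^{2\nu}$, by (6).

If $\nu\ge1$, let $J_i=\{j\ne i:|X_j-X_i|\le2h\}$ and
$$\phi_i(x)=\chi\Big(\frac{x-X_i}h\Big)\prod_{j\in J_i}\frac{\langle x-X_j,\,X_i-X_j\rangle}{|X_i-X_j|^2}.$$
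On the support of $\phi_i$, each linear factor and $h$ times its gradient are bounded by $3h/|X_i-X_j|$. At any point where $\phi_i\ne0$, at most $1+|J_i|$ of the functions are nonzero. Powers of $1+|J_i|$ can be absorbed into a constant raised to the power $|J_i|$. Hence, for a large constant $C_0$ and $j=0,m$,
$$\Big\|\sum_iy_i\phi_i\Big\|_{H^j}^2\le Ch^{d-2j}\sum_iy_i^2U_i,\qquad U_i=\prod_{l\in J_i}\Big(\frac{C_0h}{|X_i-X_l|}\Big)^2 .$$
Interpolation gives the bound for $j=s$. For $\kappa'<d/2=\kappa$, independence gives
$$EU_i^{\kappa'}\le\Big(1+C\int_{|x|\le2h}(C_0h/|x|)^{2\kappa'}dx\Big)^{n}\le C.$$
This proves (18).

*Step 2: a lower bound.* Put $\gamma=\min(\nu,1)$ if $\nu\ne1$. If $\nu=1$, let $\gamma<1$ be arbitrarily close to one. Then $H^s([0,1]^d)$ embeds in the space of functions with Hölder exponent $\gamma$. Put $\kappa''=d/(2\gamma)$.

Because the density is bounded below, thinning shows that, with probability tending to one, the sample contains a homogeneous Poisson process of intensity $cn$. Divide the cube into $\lceil n^{1/d}\rceil^d$ equal cells.

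In the unit cube fix disjoint balls $E_0,E_1,\dots,E_L$ with the following property. Any choice of one point from each of $E_1,\dots,E_L$ is unisolvent for polynomials of degree $m$, with uniformly bounded Lagrange polynomials. Small balls around a unisolvent set have this property. Copy the balls into every cell by rescaling.

For $u\ge1$, call a cell *$u$-good* if each of its balls $E_1,\dots,E_L$ contains a point of the process, and $E_0$ contains two points $X_i,X_j$ at distance at most $h/u$. This has probability at least $cu^{-d}$, independently across cells.

In a $u$-good cell, Lagrange interpolation at the chosen points $x_l\in E_l$ gives coefficients with $\sum_l|c_l|\le C/u$ such that
$$\mathcal Lf=f(X_i)-f(X_j)-\sum_{l=1}^Lc_lf(x_l)$$
vanishes on polynomials of degree $m$.

Rescale the cell to the unit cube. By the Bramble–Hilbert lemma [11], the rescaled $f$ is within $Ch^\nu\|f\|_{H^s}$ of such a polynomial in $H^s$ norm, and hence in $\gamma$-Hölder norm. Thus $|\mathcal Lf|\le Ch^\nu u^{-\gamma}\|f\|_{\mathcal H}$. Apply this to the minimum norm function that equals one at $X_i$ and zero at the other sample points. By (3), $\bar W_{ii}\ge cu^{2\gamma}$.

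It follows that, with probability tending to one, distinct diagonal entries of $\bar W$ dominate $c\xi_1,\dots,c\xi_n$. Here the $\xi_l\ge0$ are i.i.d. and
$$P(\xi_l\ge t)\ge ct^{-\kappa''}\qquad(t\ge1).\tag{19}$$

*Step 3: the effective sample size.* Define $L_n(x)=n$ for $x<1$, $L_n(1)=n\log n$, and $L_n(x)=n^x$ for $x>1$. For $j=1,2$, truncation at a large multiple of $n^{1/\kappa'}$ and (18) give
$$\operatorname{tr}\bar W^j\le C\sum_iU_i^j=O_P(L_n(j/\kappa')).$$

In the other direction, $\operatorname{tr}\bar W^j\ge\sum_i\bar W_{ii}^j\ge c\sum_l\xi_l^j$. By (19), the last sum is at least of order $L_n(j/\kappa'')$ in probability. This follows from the weak law of large numbers for truncated variables when $j\le\kappa''$, and from the largest term when $j>\kappa''$.

For $\nu<1$ we have $\kappa'=\kappa''=\kappa$, so $N_n\asymp_PL_n(1/\kappa)^2/L_n(2/\kappa)$. This is (iii). In general $\kappa'$ and $\kappa''$ are arbitrarily close to $\kappa$, which gives the limit of $\log N_n/\log n$ in (ii).

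*Step 4: the nuisance functions.* We may assume $d/4<\alpha<d/2$. For $f=g$ or $\eta$, use Lemma 3 with $D=d$, together with (3) and (18). For every $\delta>0$,
$$f^T\bar Wf\le Ch^{2\nu}h^{2\alpha-2s}+Ch^{2\alpha}\sum_iU_i=O_P\big(n^{\max(1,1/\kappa)-2\alpha/d+\delta}\big).$$
By Step 3, $\|\bar W\|_F\ge n^{\max(1/2,1/\kappa)-\delta}$ with probability tending to one. Since $2\alpha/d>1/2$, we obtain $f^TWf=o_P(\|W\|_F)$. Proposition 1(i) now completes (ii).

*Step 5: the case $\kappa>2$.* Take $\kappa'>2$. Then $\operatorname{tr}\bar W\asymp_Pn$ and $\|\bar W\|_F^2\asymp_Pn$, so $n/N_n=O_P(1)$. Also $\|\bar W\|\le C\max_iU_i=o_P(\sqrt n)$. Thus Proposition 1(ii) applies.

It remains to show the loss of efficiency. Put $\bar w=\operatorname{tr}\bar W/n$. Given $\delta>0$, choose $T$ with $P(\bar w>T)\le\delta$ for all large $n$. By (19), with probability tending to one, at least $c(T)n$ diagonal entries of $\bar W$ exceed $2T$, where $c(T)>0$. When this happens and $\bar w\le T$,
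$$\frac n{N_n}-1=\frac{\|\bar W-\bar wI\|_F^2}{n\bar w^2}\ge c(T).$$
Hence $n/N_n-1\asymp_P1$, which proves (i). ∎
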